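\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem*{REMA}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Non-Local Means and the Factor Two in Universal Signal Estimation with $\ell_\infty$-Norm Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an unknown signal $\x\in\mathbb{R}^N$ is observed in white Gaussian noise of unit variance, and that an estimate is judged by its worst coordinate. We prove that a form of the non-local means filter has at most twice the mean $\ell_\infty$-norm error of the best sliding-window denoiser chosen with knowledge of $\x$, plus $o(\sqrt{\ln N})$. This holds for every signal of amplitude at most $B$, where $B\ge\ln N$, and every window of size $d$ with $d\ln B=o(\ln N)$, provided that the competitor faces noise of variance $1+\epsilon$, with $\epsilon\to0$ slowly enough. Already for time series, no estimator can lower the factor $2$ or weaken the condition on $d$, and the noise margin $\epsilon$ cannot in general be dropped. For time series and $\epsilon\ge1/(d\ln B)$, we determine the best additive term up to a constant. For independent and identically distributed (i.i.d.) unimodal sources, neither a margin nor a tail assumption is needed: the best universal ratio to the Bayes error, up to an additive $o(\sqrt{\ln N})$, is exactly $2$. For a fixed finite Gaussian mixture source, possibly passed through a fixed finite impulse response, the filter with slowly growing windows asymptotically attains the Bayes error itself.
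\end{abstract}

\section{Introduction}

\subsection{Motivation}

The $\ell_\infty$-norm error is the natural criterion when a single badly reconstructed sample is unacceptable. Tan, Baron, and Dai~\cite{TBD} found the asymptotically optimal estimator under this criterion for a known i.i.d.\ Gaussian mixture source. It is the Wiener filter of the component with the largest variance, however small the probability of that component may be.

This answer exposes a difficulty. In practice the source has to be learned from the noisy data, and under $\ell_\infty$-norm error the decisive part of the source may be its rarest part. For squared error, learning is asymptotically free: universal denoisers match an oracle that knows the statistics of the signal. Their guarantees concern averages, so they allow some samples to be reconstructed very badly. Efron and Morris~\cite{EM} raised this concern about empirical Bayes methods long ago. We ask whether a denoiser that knows nothing about the signal can protect \emph{every} sample nearly as well as the oracle does.

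\subsection{Problem setting}

We observe the outputs of parallel Gaussian channels,
\begin{equation}
\rr=\x+\z,\qquad \z\sim\mathcal{N}(0,I_N).
\end{equation}
The noise variance is known, and has been scaled to $1$. We write
\[
L=\ln N .
\]
The trivial estimate $\rr$ has mean error $E\|\z\|_\infty\sim\sqrt{2L}$, and $E\|\z\|_\infty\le2\sqrt L$. Thus $\sqrt L$ is the scale of the problem.

Samples are indexed by an abelian group of size $N$, such as $\mathbb{Z}_N$ for a time series or a product of two cyclic groups for an image. A \emph{window} is a subset $W$ of the group with $0\in W$ and $|W|=d$. The \emph{patch} of $\x$ at $i$ is $\x_{[i]}=(x_{i+w})_{w\in W}\in\mathbb{R}^d$. The coordinate $s_0$ of a patch $s$ is its \emph{center}, and $\|s\|$ is its Euclidean norm.

A \emph{sliding-window rule} is any measurable function $\eta:\mathbb{R}^d\to\mathbb{R}$. It produces the estimate $\eta[\rr]$ with entries $\eta(\rr_{[i]})$. For an individual signal $\x$, the \emph{oracle error} at noise variance $v$ is
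\begin{equation}
S(\x,v)=\inf_\eta E\big\|\eta[\x+\sqrt v\,\z]-\x\big\|_\infty .
\end{equation}
The oracle chooses $\eta$ with full knowledge of $\x$. Its options include all linear, median, thresholding, and neural network filters on $W$.

When $\x$ is random, we also use the \emph{Bayes error}
\begin{equation}
R(v)=\inf_{\xt}E\big\|\xt(\x+\sqrt v\,\z)-\x\big\|_\infty ,
\end{equation}
where the infimum is over all estimators. We write $R(G,v)$ when the entries of $\x$ are i.i.d.\ with law $G$. We call $G$ \emph{unimodal} if it consists of a possible atom at some point together with a density that is nondecreasing to the left of that point and nonincreasing to its right. Examples are log-concave laws, zero-mean Bernoulli-Gaussian laws, and all finite or infinite mixtures of zero-mean Gaussians.

\subsection{Related work}

Competing with the best scalar rule is the compound decision problem of Robbins~\cite{Robbins}. For squared error in Gaussian noise, Brown and Greenshtein~\cite{BG} and Jiang and Zhang~\cite{JZ} attain the oracle risk with ratio $1$ under broad conditions. Weissman et al.~\cite{DUDE} and Sivaramakrishnan and Weissman~\cite{SW} compete with sliding-window rules under losses that are averaged over the samples. For compactly supported priors, the optimal excess squared error, summed over the samples, has order $(L/\ln L)^2$~\cite{PW,CW}. The square root of this quantity exceeds $\sqrt{2L}$, so even these sharp bounds give no useful control of the worst coordinate.

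For $\ell_\infty$-norm error, optimal estimators are known for Gaussian sources~\cite{Sherman} and, asymptotically, for known Gaussian mixtures~\cite{TBD} and H\"older classes~\cite{Korostelev,Donoho}. Goldenshluger and Lepski~\cite{GL} prove oracle inequalities relative to families of linear kernel estimators. We know of no earlier $\ell_\infty$ guarantee relative to all nonlinear sliding-window rules, even for $d=1$.

Our estimator is assembled from known parts. Non-local means is due to Buades, Coll, and Morel~\cite{BCM}. Its squared error on image classes is studied in~\cite{ASW,MNB}, and Raphan and Simoncelli~\cite{RS} connected it to empirical Bayes estimation. For $d=1$ and without regularization, the version below is the estimator $\widetilde\delta_v$ of~\cite{BG}, where it is interpreted as a posterior mean at an inflated noise variance. Regularized denominators appear in~\cite{JZ,WWY}.

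\subsection{Contributions}

We show that the price of universality under $\ell_\infty$-norm error is a factor of $2$, up to lower-order terms, in two settings. The first is that of individual signals, with windows that are not too long and an oracle that faces slightly more noise. The second is that of all i.i.d.\ unimodal sources, where the benchmark is the Bayes error at the true noise level. Non-local means attains the factor in both. We also show that the same filter pays no price on the Gaussian mixtures of~\cite{TBD}, or on their finitely filtered versions.

The main observation is that if \emph{some} rule has small worst-case error, then noisy patches whose clean centers differ greatly must be far apart. The Gaussian weights of non-local means measure exactly this separation, so the filter benefits from the rule without having to find it.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} discusses their limitations.

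\section{Main Results}
\label{sec:main}

For a window $W$ and a parameter $\epsilon$, put
\[
k_{ij}=\exp\left(-\frac{\|\rr_{[i]}-\rr_{[j]}\|^2}{\epsilon}\right),\qquad
\tau^2=1+\frac2\epsilon,\qquad \kappa=L^{10}.
\]
Our estimator $\xh$ is
\begin{equation}
\widehat x_i=r_i+\tau^2\,\frac{\sum_jk_{ij}(r_j-r_i)}{\kappa+\sum_jk_{ij}} .
\label{eq:filter}
\end{equation}
This is non-local means with an extra weight $\kappa$ on the sample itself, and with the correction to $r_i$ amplified by $\tau^2$. It takes $O(N^2d)$ operations.

Let $K(\x)$ be the smallest number of axis-parallel unit cubes that cover all patches of $\x$. If $\|\x\|_\infty\le B$, then $K(\x)\le(2B+1)^d$. Define
\begin{equation}
a(K)=\tau\sqrt{2\ln K+36\,d\ln L}.
\end{equation}

\begin{THEO}
\label{thm:upper}
Let $N$ exceed an absolute constant, let $d\le L$, and let $1/L\le\epsilon\le1$. For every $\x\in\mathbb{R}^N$, every sliding-window rule $\eta$, and every $t\ge0$,
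\begin{equation}
\Pr\Big(\|\xh-\x\|_\infty>\max\{2t,\,a(K(\x))\}+\tfrac1L\Big)
\le\Pr\Big(\big\|\eta[\x+\sqrt{1+\epsilon}\,\z]-\x\big\|_\infty>t\Big)+\frac3{L^2}.
\label{eq:tail}
\end{equation}
Moreover,
\begin{equation}
E\|\xh-\x\|_\infty\le2S(\x,1+\epsilon)+a(K(\x))+\frac{14}L .
\label{eq:mean}
\end{equation}
\end{THEO}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:p1}. Suppose that $B\ge L$ and $d\ln B=o(L)$, and take $\epsilon=\sqrt{d\ln B/L}$. Then, uniformly over $\|\x\|_\infty\le B$,
\[
E\|\xh-\x\|_\infty\le2S(\x,1+o(1))+o(\sqrt L).
\]
No smoothness, sparsity, or stationarity is assumed.

To see whether the factor, the additive term, or the window size can be improved, define the smallest additive term that is compatible with a factor $\rho$:
\[
\Delta(\rho)=\inf_{\xt}\ \sup_{\|\x\|_\infty\le B}\Big\{E\|\xt(\rr)-\x\|_\infty-\rho\,S(\x,1+\epsilon)\Big\}.
\]

\begin{THEO}
\label{thm:lower}
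Let $W$ be a centered interval in $\mathbb{Z}_N$ of odd length $d\le\sqrt N$. Let $B\ge L$ and $0\le\epsilon\le1$, with the convention $1/0=\infty$. For each $\rho\ge0$ there are $c_\rho>0$ and $N_\rho$, depending only on $\rho$, such that the following hold for $N\ge N_\rho$.
\begin{itemize}
\item[(a)] If $\rho<2$, then $c_\rho\sqrt L\le\Delta(\rho)\le2\sqrt L$.
\item[(b)] If $\rho\ge2$, then, with an absolute constant $C$,
\[
c_\rho\min\left\{\sqrt{\frac{d\ln B}\epsilon},\ d\ln B,\ \sqrt L\right\}
\le\Delta(\rho)\le
C\min\left\{\sqrt{\frac{d\ln B}\epsilon},\ \sqrt L\right\}.
\]
\end{itemize}
\end{THEO}

The proof appears in Section~\ref{sec:p2}. The two bounds in (b) have the same order whenever $\epsilon\ge1/(d\ln B)$. No constant factor admits an additive term $o(\sqrt L)$ once $d\ln B$ is of order $L$. Without a noise margin, this already happens when $d\ln B$ is of order $\sqrt L$.

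We turn to random signals, for which the competitor may be any estimator that knows the source.

\begin{THEO}
\label{thm:iid}
Let the entries of $\x$ be i.i.d.\ with law $G$, and let $W=\{0\}$. In (a) and (b), $N$ exceeds an absolute constant and $C$ is an absolute constant.
\begin{itemize}
\item[(a)] If $G$ is supported on $[-B,B]$ with $B\ge L$, and $1/L\le\epsilon\le1$, then
\[
E\|\xh-\x\|_\infty\le2R(G,1+\epsilon)+C\sqrt{(\ln B)/\epsilon}.
\]
\item[(b)] If $\epsilon=L^{-1/3}$, then for every unimodal $G$,
\[
E\|\xh-\x\|_\infty\le2R(G,1)+CL^{1/6}\sqrt{\ln L}.
\]
\item[(c)] For every $0\le\rho<2$ and every sequence of estimators $\xt$, there is a unimodal $G$, not depending on $N$, such that
\[
\limsup_{N\to\infty}\frac{E\|\xt-\x\|_\infty-\rho R(G,1)}{\sqrt L}>0 .
\]
\end{itemize}
\end{THEO}

Theorem~\ref{thm:iid} is proved in Section~\ref{sec:p3}. Part (c) shows that asymptotically optimal empirical Bayes estimation is impossible under $\ell_\infty$-norm error, even when the source is held fixed. Nevertheless, on Gaussian mixtures the filter loses nothing.

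\begin{THEO}
\label{thm:gm}
Let $x_i=\sum_{|l|\le m}f_lu_{i+l}$ for $i\in\mathbb{Z}_N$, where $f\ne0$ is fixed. Let the $u_i$ be i.i.d.\ from a fixed finite Gaussian mixture, possibly with point masses, whose largest component variance is $\sigma_*^2>0$. Put
\[
\Psi(\omega)=\sigma_*^2\Big|\sum_lf_le^{\mathrm{i}l\omega}\Big|^2,\qquad
V=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Psi(\omega)}{1+\Psi(\omega)}\,d\omega .
\]
If $W$ is a centered interval, $d\to\infty$, $\epsilon\to0$, and $d\ln L=o(\epsilon^2L)$, then
\[
\lim_{N\to\infty}\frac{E\|\xh-\x\|_\infty}{\sqrt{2VL}}=\lim_{N\to\infty}\frac{R(1)}{\sqrt{2VL}}=1 .
\]
\end{THEO}

The proof is in Section~\ref{sec:p4}. For $m=0$ and $f_0=1$ we have $V=\sigma_*^2/(1+\sigma_*^2)$, which gives the error of the Wiener filter in~\cite{TBD}. Here it is attained without knowing the mixture, or even that the source is a mixture.

\begin{REMA}
The margin in Theorem~\ref{thm:iid}(a) is negligible on average over noise levels. Indeed, $0\le R(G,v)\le2\sqrt{vL}$, so
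\[
\int_1^2\big[R(G,(1+\epsilon)v)-R(G,v)\big]\frac{dv}v\le\int_2^{2(1+\epsilon)}R(G,v)\frac{dv}v\le4\epsilon\sqrt L .
\]
\end{REMA}

\section{Proofs}
\label{sec:proofs}

Throughout, $N$ is sufficiently large, $\phi$ is the standard normal density, and $Z$ is a standard normal variable. When analyzing the filter we write
\[
h^2=\epsilon/2,\qquad F_i=\sum_jk_{ij},\qquad \Err=\|\xh-\x\|_\infty .
\]
Thus $1/\sqrt{2L}\le h\le1$ and $\tau^2=1+h^{-2}\le3L$. We often use $\Pr(\|\z\|_\infty>2\sqrt L)\le2/N$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:p1}

{\bf Crude bounds:} We have $k_{ij}\le e^{-(r_j-r_i)^2/(2h^2)}$, and $ue^{-u^2/(2h^2)}$ decreases for $u\ge h$. Separating the terms with $|r_j-r_i|>2h\sqrt L$ gives, for every index set $\mathcal J$,
\begin{equation}
\sum_{j\in\mathcal J}k_{ij}|r_j-r_i|\le2h\sqrt L\sum_{j\in\mathcal J}k_{ij}+1 .
\label{eq:crude}
\end{equation}
Hence $\|\xh-\rr\|_\infty\le\tau^2(2h\sqrt L+1/\kappa)\le3L$. It follows that $E(\Err-4L)_+\le E(\|\z\|_\infty-L)_+\le1/L$, and so, for every $b\ge0$,
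\begin{equation}
E\,\Err\le b+\int_0^{4L}\Pr(\Err>b+u)\,du+\frac1L .
\label{eq:integrate}
\end{equation}

{\bf Replacing noisy samples by clean ones:} The following lemma controls sums with random weights.

\begin{LEMM}
\label{lem:sums}
Let $(k_j,e_j)$ be finitely many random pairs with $0\le k_j\le1$. Suppose that they can be divided into $D$ classes, each consisting of independent pairs. For $u>0$,
\begin{equation}
\Pr\Big(\sum_jk_j<\tfrac12\sum_jEk_j-Du\Big)\le e^{-u}.
\label{eq:lemA}
\end{equation}
If also $E[k_je^{\pm\lambda e_j}]\le e^\beta Ek_j$ for all $j$ and both signs, where $\lambda>0$, then
\begin{equation}
\Pr\Big(\Big|\sum_jk_je_j\Big|>\frac\beta\lambda\sum_jk_j+\frac{Du}\lambda\Big)\le2e^{-u}.
\label{eq:lemB}
\end{equation}
\end{LEMM}

Lemma~\ref{lem:sums} is proved in Section~\ref{sec:l1}. A translate of $W$ meets at most $d^2$ translates, including itself. Greedy coloring therefore divides the indices into $d^2$ \emph{color classes}, within each of which the translates are disjoint.

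Put $e_{ij}=z_j+(r_j-r_i)/h^2$. Substituting $\rr=\x+\z$ into~\eqref{eq:filter} gives
\begin{equation}
(\kappa+F_i)(\widehat x_i-x_i)=\kappa z_i+\sum_jk_{ij}(x_j-x_i)+\sum_jk_{ij}e_{ij}.
\label{eq:identity}
\end{equation}
Fix $i$ and condition on $\rr_{[i]}=s$. If $j+W$ is disjoint from $i+W$, then the conditional mean of $k_{ij}$ equals
\[
\mu_j(s)\triangleq\tau^{-d}\exp\left(-\frac{\|s-\x_{[j]}\|^2}{2(1+h^2)}\right).
\]
Under the law reweighted by $k_{ij}/\mu_j(s)$, the variable $z_j$ is Gaussian with mean $(s_0-x_j)/(1+h^2)$ and variance $\tau^{-2}$. Under this law,
\[
e_{ij}=\tau^2z_j-(s_0-x_j)/h^2\sim\mathcal N(0,\tau^2).
\]
Apply~\eqref{eq:lemB} with $\lambda=L^{-3}$, $\beta=\lambda^2\tau^2/2$, $D=d^2$, and $u=2L$. Except with probability $2/N^2$, these indices contribute at most $\frac32L^{-2}F_i+2L^6$ in absolute value to the last sum in~\eqref{eq:identity}. There are at most $d^2$ other indices, and each contributes at most $\|\z\|_\infty+1/h$. Consequently, with probability at least $1-4/N$, we have $\|\z\|_\infty\le2\sqrt L$ and
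\begin{equation}
\left|\widehat x_i-x_i-\frac{\kappa z_i+\sum_jk_{ij}(x_j-x_i)}{\kappa+F_i}\right|\le\frac2{L^2}\quad\text{for all }i.
\label{eq:clean}
\end{equation}

{\bf Isolated patches:} Let $\mu(s)=\sum_j\mu_j(s)$, where the sum is over all indices. Call $i$ \emph{isolated} if $\mu(\rr_{[i]})\le L^{13}$. With the same conditioning,~\eqref{eq:lemA} gives $F_i\ge\frac12(\mu(s)-d^2)-2Ld^2$, except with probability $N^{-2}$. Thus, with probability at least $1-1/N$,
\begin{equation}
F_i\ge L^{12}\quad\text{for every $i$ that is not isolated.}
\label{eq:heavy}
\end{equation}

The filter may leave an isolated sample almost unchanged, so we must show that such samples carry little noise. Let $\mathcal J$ be a set of indices, determined by $\x$, whose clean patches are covered by at most $K$ unit cubes. We claim that
\begin{equation}
\Pr\big(|z_i|>a(K)\text{ for some isolated }i\in\mathcal J\big)\le L^{-2}.
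\label{eq:isolated}
\end{equation}
Enlarge each cube by $2\sqrt L$ on every side, and let $U$ be the union of the enlarged cubes. If $\|\z\|_\infty\le2\sqrt L$, then $\rr_{[i]}\in U$ for all $i\in\mathcal J$. Since $(1+h^2)^{-1}+\tau^{-2}=1$, the density of $\rr_{[i]}$ is
\[
\Big(\frac\tau{\sqrt{2\pi}}\Big)^d\mu_i(s)\exp\left(-\frac{\|s-\x_{[i]}\|^2}{2\tau^2}\right).
\]
The expected number of isolated $i$ with $\rr_{[i]}\in U$ and $|z_i|>a(K)$ is therefore at most
\[
\Big(\frac\tau{\sqrt{2\pi}}\Big)^de^{-a(K)^2/(2\tau^2)}\int_{U\cap\{\mu\le L^{13}\}}\mu(s)\,ds
\le\Big(\frac{\tau(1+4\sqrt L)}{\sqrt{2\pi}}\Big)^dL^{13-18d}\le L^{13-16d}\le L^{-3}.
\]
Adding $2/N$ proves~\eqref{eq:isolated}.

{\bf Weight of the wrong neighbors:} Let $\mathbf g\sim\mathcal N(0,I_N)$ be independent of $\rr$. Call $\rr$ \emph{favorable} if
\[
\Pr\big(\|\eta[\rr+\sqrt\epsilon\,\mathbf g]-\x\|_\infty\le t\ \big|\ \rr\big)\ge L^{-2}.
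\]
Let $P_\eta(t)$ be the probability on the right side of~\eqref{eq:tail}. The vector $\rr+\sqrt\epsilon\,\mathbf g$ has the law of $\x+\sqrt{1+\epsilon}\,\z$, so $P_\eta(t)\ge(1-L^{-2})\Pr(\rr\text{ is not favorable})$. Hence
\begin{equation}
\Pr(\rr\text{ is not favorable})\le P_\eta(t)+L^{-2}.
\label{eq:favorable}
\end{equation}

Fix a favorable $\rr$, and define
\[
Q_j=\mathcal N(\rr_{[j]},\epsilon I_d),\qquad A_j=\{s:|\eta(s)-x_j|\le t\},\qquad p_j=1-Q_j(A_j).
\]
Then $Q_i(A_i)\ge L^{-2}$ for every $i$. Within each color class, independence gives $\prod_j(1-p_j)\ge L^{-2}$. Taking logarithms and summing over the classes yields $\sum_jp_j\le2d^2\ln L$.

Let $\mathcal B_i=\{j:|x_j-x_i|>2t\}$. For $j\in\mathcal B_i$, the sets $A_i$ and $A_j$ are disjoint, so $Q_j(A_i)\le p_j$. We now use a change of measure that is familiar from robustness certificates for classifiers~\cite{LCWC}. By the Cauchy--Schwarz inequality,
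\[
L^{-4}\le Q_i(A_i)^2\le Q_j(A_i)\int\Big(\frac{dQ_i}{dQ_j}\Big)^2dQ_j
=Q_j(A_i)\,e^{\|\rr_{[i]}-\rr_{[j]}\|^2/\epsilon}\le\frac{p_j}{k_{ij}} .
\]
Therefore, simultaneously for all $i$,
\[
\sum_{j\in\mathcal B_i}k_{ij}\le L^4\sum_jp_j\le L^7 .
\]
If also $\|\z\|_\infty\le2\sqrt L$, then $|x_j-x_i|\le|r_j-r_i|+4\sqrt L$, and~\eqref{eq:crude} gives
\begin{equation}
\Big|\sum_jk_{ij}(x_j-x_i)\Big|\le2tF_i+7L^{15/2}.
\label{eq:bias}
\end{equation}

{\bf Mean $\ell_\infty$-norm error:} Let $z_{\rm iso}$ be the largest $|z_i|$ over isolated $i$, or $0$ if there is no such $i$. Suppose that $\|\z\|_\infty\le2\sqrt L$ and that~\eqref{eq:clean},~\eqref{eq:heavy}, and~\eqref{eq:bias} hold. Then
\[
|\widehat x_i-x_i|\le\frac{\kappa|z_i|+2tF_i}{\kappa+F_i}+\frac3{L^2}.
\]
The fraction is at most $\max\{2t,z_{\rm iso}\}$ if $i$ is isolated, and at most $2t+2L^{-3/2}$ otherwise. Together with~\eqref{eq:favorable}, this shows that
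\begin{equation}
\Pr\big(\Err>\max\{2t,z_{\rm iso}\}+1/L\big)\le P_\eta(t)+2L^{-2}.
\label{eq:key}
\end{equation}
Combining~\eqref{eq:key} with~\eqref{eq:isolated}, applied to all indices, proves~\eqref{eq:tail}. Finally, use~\eqref{eq:integrate} with $b=a(K(\x))+1/L$ and $u=2t$, and take the infimum over $\eta$. This proves~\eqref{eq:mean}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:p2}

{\bf Upper bounds:} The estimate $\rr$ gives $\Delta(\rho)\le2\sqrt L$. If $(d\ln B)/\epsilon\le L$, then $d\le L$ and $\epsilon\ge1/L$, so Theorem~\ref{thm:upper} applies. Since $B\ge L$ and $\tau^2\le3/\epsilon$, its additive term is at most $C\sqrt{(d\ln B)/\epsilon}$.

{\bf Factors below two:} A sufficiently rare component cannot be detected. In the next lemma, $E_G$ refers to an i.i.d.\ signal with law $G$.

\begin{LEMM}
\label{lem:hide}
Let $G(\{0\})\ge1/2$, $b=\sqrt{L/2}$, $p=L/N$, and $G'=(1-p)G+p\,{\rm Unif}[0,b]$. Uniformly over such $G$ and all estimators $\xt$,
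\[
E_{G'}\min\{\|\xt-\x\|_\infty,b\}+E_G\|\xt\|_\infty\ge(1-o(1))\,b .
\]
\end{LEMM}

Lemma~\ref{lem:hide} is proved in Section~\ref{sec:l2}. Apply it with $G$ equal to the point mass at $0$. Constant rules show that $S(\mathbf 0,v)=0$, and that $S(\x,v)\le b/2$ for $\x\in[0,b]^N$. Hence $2\Delta(\rho)+\rho b/2\ge(1-o(1))b$, which proves (a).

{\bf A signal with many contexts:} For (b), we build signals whose patches tell the oracle where to look for a spike. Put
\[
\Lambda=\min\{d\ln B,L\},\qquad H=\min\{\Lambda/\epsilon,\Lambda^2,L\}.
\]
The claimed lower bound is $c_\rho\sqrt H$. Since $\Lambda\ge\ln L\to\infty$, all limits below are uniform in $d$, $B$, and $\epsilon$. Choose $\omega\ge1$ with $\rho e^{-\omega^2/4}\le1/50$, and set
\[
\gamma=\frac1{512\,\omega^2},\qquad n=\lceil e^{\gamma H}\rceil,\qquad K=\lceil e^{\Lambda/4}\rceil,\qquad b=\sqrt{2\ln(nK)}.
\]
Then $nKd\le N$, $b\le\sqrt{2L}$, and $b\to\infty$.

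Let $q=12\sqrt L$ and $M=\lfloor B/q\rfloor\ge B^{1/4}$. Consider words of length $d$ whose middle symbol lies in $\{-q,\ldots,-Mq\}$ and whose other symbols lie in $\{q,\ldots,Mq\}$. There are $M^d\ge K$ such words. Choose $K$ of them. Let $\x^0$ consist of $n$ copies of each chosen word, followed by zeros. For each of the $nK$ middle positions $J$, obtain $\x^J$ by adding $b$ to $\x^0$ at position $J$. Then $\|\x^J\|_\infty\le B$.

{\bf Error of any estimator:} Let $J$ be uniform. An estimate with error below $b/2$ identifies $J$. The best guess for $J$ is the middle position that maximizes $r_j-x_j^0$. It succeeds with probability at most
\[
\Pr(Z>-1)+\Pr(Z\le b-1)^{nK-1}\le0.9,
\]
because $e^{b^2/2}\Pr(Z>b-1)\to\infty$. Every estimator therefore has mean error at least $b/20$ on some $\x^J$.

{\bf Error of the oracle:} Given $J$, consider the following rule. It rounds each entry of the patch to the nearest multiple of $q$, and outputs the rounded center. It adds $b$ to this output if the rounded patch is the word containing $J$ and the center exceeds its rounded value by more than $b-\omega$.

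Let $v=1+\epsilon\le2$. If $\|\z\|_\infty\le2\sqrt L$, then $\sqrt v\|\z\|_\infty+b<q/2$, so rounding recovers $\x^0$. Only middle symbols are negative, so the relevant word is seen at exactly $n$ positions. The error is then $0$ or $b$. The probability that one of the $n$ threshold decisions is wrong is at most
\[
e^{-\omega^2/4}+ne^{-(b-\omega)^2/(2v)}\le e^{-\omega^2/4}+\exp\left(\frac{\epsilon\ln n-\ln K+b\omega}v\right).
\]
We have $\epsilon\ln n\le\gamma\Lambda+1$ and $\ln K\ge\Lambda/4$. Also $b^2\le2\gamma\Lambda^2+\Lambda$, so $b\omega\le\Lambda/16+\omega\sqrt\Lambda$. The last exponential thus tends to $0$.

The error of the rule never exceeds $\sqrt2\|\z\|_\infty+q/2+b$. By Cauchy--Schwarz, the event $\|\z\|_\infty>2\sqrt L$ contributes $o(1)$ to its mean. Hence $\rho S(\x^J,v)\le b/50+o(b)$, and
\[
\Delta(\rho)\ge b/40\ge\sqrt{2\gamma H}/40 .
\]
This proves (b). \hfill$\square$

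\subsection{Proof of Theorem~\ref{thm:iid}}
\label{sec:p3}

{\bf Reduction to scalar rules:} Let $X\sim G$ be independent of $Z$. For $t>0$, put
\[
p(t,v)=\inf_\eta\Pr\big(|\eta(X+\sqrt vZ)-X|\ge t\big),\qquad P(t,v)=1-(1-p(t,v))^N .
\]
Thus $P(t,v)$ is the infimum, over scalar rules, of the probability of an $\ell_\infty$-norm error of at least $t$.

No estimator has a smaller probability. To see this, let
\[
M(s)=\sup_y\Pr\big(|X-y|<t\ \big|\ X+\sqrt vZ=s\big).
\]
The supremum can be restricted to rational $y$. Approximate maximizers can therefore be chosen measurably, and $EM(X+\sqrt vZ)=1-p(t,v)$. The posterior of $\x$ is a product measure. Given outputs $s_1,\ldots,s_N$, any estimate thus has error below $t$ with probability at most $\prod_iM(s_i)$. Averaging and integrating over $t$ gives
\begin{equation}
R(G,v)\ge\int_0^\infty P(t,v)\,dt .
\label{eq:bayes}
\end{equation}
For (a), average~\eqref{eq:tail} over $\x$, using $K(\x)\le2B+1$, and optimize $\eta$ separately for each $t$. Then apply~\eqref{eq:integrate} and~\eqref{eq:bayes}.

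{\bf Removing the margin:} The filter commutes with adding a constant to $\rr$, so in (b) we may place the mode at $0$. Let $g$ be the density of the continuous part of $G$, and let $\lambda=\sqrt{1+\epsilon}$. Since $g(\lambda x)\le g(x)$, the law of $X/\lambda$ is at most $\lambda G$ as a measure. Replacing a rule $\eta$ by $s\mapsto\lambda\eta(s/\lambda)$ shows that $p(\lambda t,\lambda^2)\le\lambda p(t,1)$. The function $u\mapsto1-(1-u)_+^N$ is concave and nondecreasing, and it vanishes at $0$. Therefore
\begin{equation}
P(\lambda t,1+\epsilon)\le\lambda P(t,1).
\label{eq:scale}
\end{equation}

{\bf Removing the amplitude bound:} The samples with $|x_i|\le4\sqrt L$ are covered by at most $L$ unit intervals. So~\eqref{eq:isolated} applies to them with $a=a(L)=\tau\sqrt{38\ln L}$.

For the other samples, let $\pi_0=\Pr(|X|>4\sqrt L)$. If $u\ge t$, at least one of $s-u$ and $s+u$ is at distance at least $t$ from $\eta(s)$. By unimodality,
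\[
\int\min\{g(s-u),g(s+u)\}\,ds\ge\Pr(|X|>2u).
\]
It follows that
\[
p(t,1)\ge\int_t^\infty\phi(u)\Pr(|X|>2u)\,du\ge\pi_0\Pr(Z>t)-N^{-2}.
\]
Suppose that $t\ge a$ and $Np(t,1)\le L$. Since $\Pr(Z>2t)\le e^{-3t^2/2}\Pr(Z>t)$, the probability that some $i$ has both $|x_i|>4\sqrt L$ and $|z_i|>2t$ is at most
\[
2N\pi_0\Pr(Z>2t)\le2(L+1)e^{-3t^2/2}\le L^{-2}.
\]
Hence $\Pr(z_{\rm iso}>2t)\le2L^{-2}$. Now average~\eqref{eq:key} over $\x$ at threshold $\lambda t$, optimize $\eta$, and use~\eqref{eq:scale}. This gives
\[
\Pr(\Err>2\lambda t+1/L)\le\lambda P(t,1)+4L^{-2}.
\]
If $Np(t,1)>L$, the same inequality is trivial, because $P(t,1)\ge1-1/N$. It therefore holds for all $t\ge a$. By~\eqref{eq:integrate} and~\eqref{eq:bayes},
\[
E\,\Err\le2(1+\epsilon)R(G,1)+2\lambda a+18/L .
\]
Since $R(G,1)\le2\sqrt L$ and $\epsilon=L^{-1/3}$, this proves (b).

{\bf A fixed hard source:} Suppose that (c) fails for some $\rho<2$ and some sequence $\xt$. If $G$ is unimodal with bounded support, then $R(G,1)$ is bounded in $N$, and so $E_G\|\xt\|_\infty=o(\sqrt L)$.

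Let $G_0$ be the point mass at $0$, and let $N_0=1$. For $k\ge1$, define
\[
G_k=(1-p_k)G_{k-1}+p_k\,{\rm Unif}[0,b_k],\qquad p_k=\frac{\ln N_k}{N_k},\qquad b_k=\sqrt{\tfrac12\ln N_k}.
\]
Choose $N_k>N_{k-1}$ so large that $b_k\ge1$, that $p_kb_k\le2^{-k-1}N_{k-1}^{-2}$, and that in dimension $N_k$,
\[
E_{G_k}\min\{\|\xt-\x\|_\infty,b_k\}\ge(1-1/k)\,b_k .
\]
Lemma~\ref{lem:hide} permits this, because $G_{k-1}$ is unimodal, has bounded support, and has mass at least $1/2$ at $0$.

The laws $G_k$ converge to a unimodal law $G$, whose total variation distance from $G_k$ is at most $N_k^{-2}$. In dimension $N_k$ we thus have $E_G\|\xt-\x\|_\infty\ge(1-o(1))b_k$. On the other hand, the constant estimate $b_k/2$ gives
\[
R(G,1)\le\frac{b_k}2+N_k\sum_{j>k}p_jb_j\le\frac{b_k}2+1 .
\]
For this $G$, the upper limit in (c) is at least $(1-\rho/2)/\sqrt2>0$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gm}}
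\label{sec:p4}

In this proof, $c$ denotes constants that depend only on the source. The \emph{label} of $u_i$ is the mixture component that generated it. Fix a component $*$ with variance $\sigma_*^2$, and let $\pi_*>0$ be its probability. The assumptions imply that $d\le L$ and $1/L\le\epsilon\le1$ for large $N$, so the estimates of Section~\ref{sec:p1} are available.

{\bf Comparison with a Wiener filter:} Let $\Sigma$ be the covariance of a clean patch when all labels equal $*$, and put $\mathsf C=\Sigma+I$. The Wiener filter on $W$ for noise variance $1+h^2$ is
\[
\zeta(s)=\big[\Sigma(\mathsf C+h^2I)^{-1}s\big]_0=s_0-(1+h^2)\big[(\mathsf C+h^2I)^{-1}s\big]_0 .
\]
It satisfies $|\zeta(s)|\le\|s\|$. Put $e'_{ij}=r_i+\tau^2(r_j-r_i)-\zeta(\rr_{[i]})$. Then~\eqref{eq:filter} becomes
\begin{equation}
(\kappa+F_i)(\widehat x_i-x_i)=\kappa z_i+F_i\big(\zeta(\rr_{[i]})-x_i\big)+\sum_jk_{ij}e'_{ij}.
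\label{eq:identity2}
\end{equation}

Given the labels $\xi$, a noisy patch has a law $\mathcal N(\nu_\xi,\mathsf C_\xi)$, where $\|\nu_\xi\|\le c\sqrt d$ and $I\preceq\mathsf C_\xi\preceq\mathsf C\preceq cI$. Gaussian concentration shows that, with probability $1-O(1/N)$,
\begin{equation}
\|\x\|_\infty\le c\sqrt L\qquad\text{and}\qquad\max_i\|\rr_{[i]}\|\le c\sqrt L .
\label{eq:bounded}
\end{equation}

Condition on $\rr_{[i]}=s$, where $\|s\|\le c\sqrt L$. This time we do not condition on $\x$. The patches at cyclic distance at least $d+2m$ from $i$ are jointly independent of $\rr_{[i]}$. They can be divided into $2(d+2m)$ classes of independent patches. Let $\rr_{[j]}$ be one of them.

Suppose first that $\rr_{[j]}$ had the law $\mathcal N(\nu,\mathsf C)$. The mean of $k_{ij}$ would then be
\[
M(\nu)=M_0\exp\big(-\tfrac12(s-\nu)^{\sf T}(\mathsf C+h^2I)^{-1}(s-\nu)\big),
\]
where $M_0$ does not depend on $\nu$. The law reweighted by $k_{ij}/M(\nu)$ is Gaussian, with mean $s+h^2(\mathsf C+h^2I)^{-1}(\nu-s)$ and covariance at most $h^2I$. Under it, $e'_{ij}$ has mean $(1+h^2)[(\mathsf C+h^2I)^{-1}\nu]_0$, whose absolute value is at most $\|\nu\|$. Its variance is at most $\tau^4h^2\le2\tau^2$.

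Now return to the actual law of $\rr_{[j]}$, and let $\nu_*$ be its mean when all labels equal $*$. The density of $\mathcal N(\nu_\xi,\mathsf C_\xi)$ is at most $e^{cd}$ times that of $\mathcal N(\nu_\xi,\mathsf C)$. Moreover,
\[
M(\nu_\xi)\le e^{c\sqrt{dL}}M(\nu_*),\qquad Ek_{ij}\ge\pi_*^{d+2m}M(\nu_*).
\]
Averaging over the labels gives, for every $\lambda>0$,
\[
E\big[k_{ij}e^{\pm\lambda e'_{ij}}\big]\le e^\beta Ek_{ij},\qquad\beta=c\sqrt{dL}+c\lambda\sqrt d+\lambda^2\tau^2 .
\]
Take $\lambda=(dL)^{1/4}/\tau$. Since $d=o(\epsilon^2L)$, we have $\lambda\ge1$ and
\[
\beta/\lambda=O\big(\tau(dL)^{1/4}+\sqrt d\big)=o(\sqrt L).
\]
Apply~\eqref{eq:lemB} with $u=2L$. Each of the $O(d)$ remaining indices has $k_{ij}|e'_{ij}|\le2\|s\|+\tau^2h=O(\sqrt L)$. Thus, with probability $1-O(1/N)$, the last sum in~\eqref{eq:identity2} is at most $(\kappa+F_i)\,o(\sqrt L)$ in absolute value, uniformly in $i$.

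{\bf Mean $\ell_\infty$-norm error:} Under~\eqref{eq:bounded} we have $a(K(\x))=O(\sqrt{(d\ln L)/\epsilon})=o(\sqrt L)$. Apply~\eqref{eq:heavy} and~\eqref{eq:isolated} conditionally on $\x$. They show that $\max_i\kappa|z_i|/(\kappa+F_i)=o(\sqrt L)$, except with probability $O(L^{-2})$. Hence, with probability $1-O(L^{-2})$,
\[
\Err\le\max_i|\zeta(\rr_{[i]})-x_i|+o(\sqrt L).
\]

Given the labels, each $\zeta(\rr_{[i]})-x_i$ is Gaussian with mean $O(\sqrt d)$. Its variance can only increase if all labels are changed to $*$ and the noise variance is raised to $1+h^2$. The variance is therefore at most $V_{d,h}$, the minimum mean squared error on the window $W$ for a Gaussian process with spectrum $\Psi$ in noise of variance $1+h^2$.

The noncausal Wiener filter at unit noise variance has mean squared error $V$. Approximating it by a fixed finite filter shows that $\limsup V_{d,h}\le V$. The Gaussian maximal inequality and~\eqref{eq:integrate} now give
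\[
E\,\Err\le\sqrt{2V_{d,h}\ln(2N)}+o(\sqrt L)\le(1+o(1))\sqrt{2VL}.
\]

{\bf Optimality:} As in~\cite{TBD}, we isolate the component with the largest variance. Fix $n\ge m$. Choose $\lfloor N/(2n+2m+1)\rfloor$ blocks of $2n+1$ consecutive indices, with at least $2m$ indices between neighboring blocks. Call a block \emph{wide} if all its labels equal $*$. With probability tending to $1$, there are at least $c_nN$ wide blocks, for some $c_n>0$.

Reveal all labels, and all $u_i$ outside the wide blocks. No output involves two blocks, so the wide blocks are independent and Gaussian under the posterior. The precision matrix of each is the restriction to $[-n,n]$ of the Toeplitz operator $T$ with symbol $(1+\Psi)/\sigma_*^2$. The sample of $\x$ at the middle of a wide block has posterior variance
\[
V_n=\sup_{w:\ {\rm supp}\,w\subseteq[-n,n]}\big(2\langle f,w\rangle-\langle w,Tw\rangle\big).
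\]
As $n\to\infty$, this increases to $\langle f,T^{-1}f\rangle=V$.

Fix $0<\delta<1$, and suppose that there are at least $c_nN$ wide blocks. For any estimate, the posterior probability that all their middle samples have error at most $(1-\delta)\sqrt{2V_nL}$ is no larger than
\[
\Pr\big(|Z|\le(1-\delta)\sqrt{2L}\big)^{c_nN}\longrightarrow0 .
\]
Letting $\delta\to0$ and then $n\to\infty$ gives $\liminf R(1)/\sqrt{2VL}\ge1$. Since $R(1)\le E\,\Err$, both limits follow. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sums}}
\label{sec:l1}

For $0\le k\le1$, convexity gives $e^{ky}\le1-k+ke^y$. Taking $y=-1$ shows that $X_j=\frac12Ek_j-k_j$ satisfies $Ee^{X_j}\le1$. Taking $y=\pm\lambda e_j-\beta$ shows the same for $X_j=k_j(\pm\lambda e_j-\beta)$, with either fixed sign. In each case we average over the classes $\mathcal C$, as in~\cite{Janson}:
\[
E\exp\Big(\frac1D\sum_jX_j\Big)\le\frac1D\sum_{\mathcal C}E\exp\Big(\sum_{j\in\mathcal C}X_j\Big)\le1 .
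\]
Markov's inequality gives $\Pr(\sum_jX_j>Du)\le e^{-u}$, which proves both statements. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hide}}
\label{sec:l2}

We use the second-moment method for sparse mixtures~\cite{Ingster}. Let $\psi$, $\psi'$, and $\psi_U$ be the densities of one channel output under $G$, $G'$, and ${\rm Unif}[0,b]$. Since $\psi\ge\phi/2$, Jensen's inequality gives
\[
\chi^2(\psi'\|\psi)\le p^2\int\frac{\psi_U^2}\psi\le2p^2\max_{0\le y\le b}\int\frac{\phi(s-y)^2}{\phi(s)}\,ds=2p^2e^{b^2}=2L^2N^{-3/2}.
\]
The $\chi^2$-divergence between the two laws of $\rr$ is at most $(1+2L^2N^{-3/2})^N-1\to0$. Their total variation distance therefore tends to $0$, and
\[
E_{G'}\min\{\|\xt\|_\infty,b\}\le E_G\|\xt\|_\infty+o(b).
\]
Under $G'$, we have $\Pr(\|\x\|_\infty<(1-\delta)b)\le e^{-\delta L}$ for $0<\delta<1$. Hence $E_{G'}\min\{\|\x\|_\infty,b\}=(1-o(1))b$. The lemma follows from
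\[
\min\{\|\x\|_\infty,b\}\le\min\{\|\xt-\x\|_\infty,b\}+\min\{\|\xt\|_\infty,b\}.
\]
\hfill$\square$

\section{Conclusion}
\label{sec:concl}

Under $\ell_\infty$-norm error, learning the source has a cost, and in the two settings studied here that cost is a factor of $2$ up to lower-order terms. Non-local means attains this factor against all sliding-window rules when $d\ln B=o(\ln N)$ and the oracle faces a vanishing noise margin. It also attains it against the Bayes estimator, with no margin, for all i.i.d.\ unimodal sources. On fixed Gaussian mixtures it is asymptotically optimal.

The results have limitations. They concern errors on the scale $\sqrt{\ln N}$, and say little about signals whose amplitude is comparable to the noise level. The factor-$2$ bounds improve on the raw outputs only when the oracle removes more than half of their error. The weight $\kappa=(\ln N)^{10}$ was chosen to keep the proofs short, and is not a practical setting.

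Two questions remain open. The bounds in Theorem~\ref{thm:lower}(b) do not match when $d\ln B$ is much smaller than both $1/\epsilon$ and $\sqrt{\ln N}$. Also, we have not treated linear mixing systems, where the effective noise would have to be controlled in every coordinate.

\end{document}
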